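# Sharp Metric Exponents for Unbalanced and Partial Gromov-Wasserstein Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unbalanced Gromov-Wasserstein (UGW) problem compares metric measure spaces of different total mass by penalizing the marginals of a transportation plan with a Csiszár divergence. Bai et al. proved that, with the total variation penalty and plans restricted to sub-couplings, the $p$-th root of its value is a metric, where $p$ is the exponent of the distortion. For the standard Kullback-Leibler penalty, the metric property has remained unclear. We show that in this case $UGW^{1/r}$ is a metric if and only if $r\ge\max(p,4)$. In particular, the usual quadratic UGW is the fourth power of a metric, and is no smaller power of one. For total variation with unrestricted plans, the exact condition is $r\ge\max(p,3)$. This problem therefore differs from its sub-coupling version, with which it had been identified. Finally, for sub-couplings, we characterize all divergences and all exponents that give a metric. The theorem of Bai et al. is one case of this characterization.

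## 1 Introduction

The Gromov-Wasserstein (GW) distance [1] compares two probability measures on different metric spaces through the distortion of pairwise distances. When the total masses differ, or when the data contain outliers, its marginal constraints have to be relaxed. In classical optimal transport this relaxation is well understood: total variation (TV), Kullback-Leibler (KL) and several other penalties are known to produce metrics [4, 5, 6, 7].

Séjourné, Vialard and Peyré [2] introduced the corresponding relaxation of GW, called Unbalanced Gromov-Wasserstein (UGW). Its KL version has a Sinkhorn solver and has been applied, for instance, to brain alignment [14]. They proved that UGW is definite and that it bounds a second quantity, Conic GW, from above. Their triangle inequality concerns only the conic quantity, which was developed further in [9]. De Ponti and Mondino [8] constructed other metrics between unbalanced spaces. Chhoa et al. [11] studied the mass-constrained problem of [10] and derived a robust metric from it. None of these results gives a triangle inequality for UGW itself.

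The closest work is that of Bai et al. [3]. They consider the TV penalty and prove that the minimum over sub-couplings, the Partial Gromov-Wasserstein (PGW) problem, is the $p$-th power of a metric. This has since been adapted to attributed graphs [12] and Gaussian mixtures [13]. Both [3] and [12] describe the metric property of the KL formulations as unclear. UGW is often said not to be a distance, but we know of no earlier result deciding whether its square root, or some higher root, satisfies the triangle inequality.

**Contributions.** Let $p$ be the exponent of the distortion.

- **The KL penalty.** $UGW^{1/r}$ is a metric exactly when $r\ge\max(p,4)$ (Theorem 3.1).
- **The TV penalty.** $UGW^{1/r}$ is a metric exactly when $r\ge\max(p,3)$ (Theorem 3.2). This corrects the reduction to sub-couplings stated in [3] (Remark 3.5).
- **Sub-couplings with any penalty.** We give a scalar condition that is necessary and sufficient for $PGW^{1/r}$ to be a metric (Theorem 3.3). It contains the metric theorem of [3] and adds the KL, Hellinger and $\chi^2$ penalties.
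- **Penalties with no metric root.** For the squared Hellinger and reverse KL penalties, no power of UGW is a metric (Proposition 3.6).

## 2 Background

This section recalls Csiszár divergences and defines the two problems under study.

### 2.1 Csiszár Divergences

An *entropy function* is a convex, lower semicontinuous $\phi:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$ and vanishes exactly at $1$. Let $\phi'_\infty=\lim_{t\to\infty}\phi(t)/t$. The perspective of $\phi$ is
$$\hat\phi(a,f)=f\,\phi(a/f)\quad(f>0),\qquad \hat\phi(a,0)=a\,\phi'_\infty,$$
with $0\cdot\infty=0$. It is convex, $1$-homogeneous and lower semicontinuous. For finite measures with densities $a,f$ with respect to a measure $m$, set
$$D_\phi(am\,\|\,fm)=\int\hat\phi(a,f)\,dm .$$
TV corresponds to $\phi(t)=|t-1|$, and KL to $\phi(t)=t\log t-t+1$.

We use two standard facts. The first is the *data processing inequality*: $D_\phi$ does not increase when the same Markov kernel, or the same push-forward, is applied to both arguments. This is Jensen's inequality for $\hat\phi$. The second is that on a compact metric space $D_\phi$ is jointly lower semicontinuous for weak convergence [4, Section 2].

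### 2.2 The Unbalanced and Partial Gromov-Wasserstein Problems

A metric measure space (mm-space) $\mathbb X=(X,d_X,\mu)$ is a nonempty compact metric space with a finite Borel measure of full support. Two mm-spaces are *isomorphic* if there is a measure-preserving bijective isometry between them. Throughout, "metric" means a metric on isomorphism classes.

Fix $\lambda>0$ and $1\le p,q<\infty$. A plan between $\mathbb X$ and $\mathbb Y=(Y,d_Y,\nu)$ is a finite measure $\gamma\in\mathcal M_+(X\times Y)$, with marginals $\gamma_1,\gamma_2$. Its distortion and its cost are
$$\operatorname{dis}(\gamma)=\int_{(X\times Y)^2}|d_X^q(x,x')-d_Y^q(y,y')|^p\,d\gamma^{\otimes2},$$
$$C(\gamma)=\operatorname{dis}(\gamma)+\lambda\left(D_\phi(\gamma_1^{\otimes2}\|\mu^{\otimes2})+D_\phi(\gamma_2^{\otimes2}\|\nu^{\otimes2})\right).$$
Let $\Gamma_\le(\mu,\nu)=\{\gamma:\gamma_1\le\mu,\ \gamma_2\le\nu\}$ be the set of *sub-couplings*. We consider
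$$UGW_\phi(\mathbb X,\mathbb Y)=\inf_{\gamma\in\mathcal M_+(X\times Y)}C(\gamma),\qquad PGW_\phi(\mathbb X,\mathbb Y)=\inf_{\gamma\in\Gamma_\le(\mu,\nu)}C(\gamma).$$
The first problem is that of [2]. In [3], equation (9) is $UGW_{TV}$, and the right-hand side of equation (10) is $PGW_{TV}$.

## 3 The Metric Property of UGW and PGW

All statements hold for every $\lambda>0$, $1\le p,q<\infty$ and $r>0$. The main result concerns the KL penalty.

**Theorem 3.1.** *$UGW_{KL}^{1/r}$ is a metric between mm-spaces if and only if $r\ge\max(p,4)$. For smaller $r$, the triangle inequality already fails among finite probability mm-spaces.*

The proof is in Appendix C. The difficulty is that two plans need not share a marginal on the middle space. Any reweighting that repairs this must act on single points, although the cost is charged on pairs. We lift both plans to densities $a,b$ on one space and compose them by a weighted power mean of order $-2/3$. The resulting entropy estimate reduces to the copositivity of an explicit kernel.

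The harmonic mean plays the same role for TV. The next theorem is proved in Appendix D.

**Theorem 3.2.** *$UGW_{TV}^{1/r}$ is a metric between mm-spaces if and only if $r\ge\max(p,3)$.*

For sub-couplings, every entropy function can be treated. The next two statements are proved in Appendix E.

**Theorem 3.3.** *Let $\phi$ be an entropy function. Then $PGW_\phi^{1/r}$ is a metric between mm-spaces if and only if $r\ge p$ and*
$$\phi(st)^{1/r}\le\phi(s)^{1/r}+\big(s\,\phi(t)\big)^{1/r}\qquad\text{for all }s,t\in(0,1].\tag{1}$$

**Corollary 3.4.** *$PGW_{TV}^{1/r}$ is a metric if and only if $r\ge p$. For KL, for the squared Hellinger entropy $(\sqrt t-1)^2$ and for the $\chi^2$ entropy $(t-1)^2$, $PGW_\phi^{1/r}$ is a metric if and only if $r\ge\max(p,2)$.*

**Remark 3.5.** The triangle inequality proved in [3, Proposition 3.4] is the case $\phi=TV$, $r=p$ of Corollary 3.4. Proposition 3.2 of [3] also asserts that $UGW_{TV}=PGW_{TV}$, and this is false.

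To see this, take two-point spaces of the same diameter $R$, with masses $(4,1)$ and $(2,2)$. The diagonal plan with entries $(2,2)$ costs $\lambda(12+0+0+3)=15\lambda$. A sub-coupling costs $\operatorname{dis}(\gamma)+\lambda(41-2|\gamma|^2)$, where $|\gamma|$ is its mass. If this is at most $15\lambda$, then $|\gamma|>3.6$. The first row of $\gamma$ then has sum greater than $2.6$ and entries at most $2$, so both entries exceed $0.6$. Hence $\operatorname{dis}(\gamma)\ge0.72R^{pq}$, which is impossible for large $R$.

The metric theorem of [3] thus holds for the sub-coupling formulation, which is the one its solvers address. By Theorem 3.2, it holds for the unrestricted formulation exactly when $p\ge3$.

For some penalties, taking roots does not help at all. The proof is in Appendix F.

**Proposition 3.6.** *If $\inf_{t>0}(\phi(t)+t\phi'_\infty)<\phi(0)$, then no positive power of $UGW_\phi$ is a metric. This applies to $\phi(t)=(\sqrt t-1)^2$ and to $\phi(t)=t-1-\log t$.*

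## 4 Extremal Examples

The thresholds $4$ and $3$ come from one family of finite spaces. Two of the spaces, $\mathbb S$ and $\mathbb Y$, differ only inside a cluster of small mass, so they are very close. A good plan from a third space $\mathbb X$ gives that cluster far more than its own mass, and thereby magnifies the difference.

Fix $N\ge2$, numbers $U,V>0$, and $R$ with $R^q\ge2\max(U,V)^{1/p}$. Each space has two blocks, numbered $0$ and $1$. Points in different blocks are at distance $R$, and the measure is uniform on each block.

- In $\mathbb X$, the blocks are single points $x_0,x_1$.
- In $\mathbb S$, block $0$ has $N$ points at mutual distance $U^{1/(pq)}$, and block $1$ is a single point.
- In $\mathbb Y$, block $0$ is as in $\mathbb S$, and block $1$ has $N$ points at mutual distance $V^{1/(pq)}$.

The spaces $\mathbb S$ and $\mathbb Y$ have the same block masses $(m_0,m_1)$.

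**Proposition 4.1.** *Fix $\epsilon\in(0,1)$. Let $T$ be large enough that $\eta=e^{-2T(1-\epsilon)}\le1/2$. Take $U=V=2\lambda T$ and $\log N\ge T(T+\log2)$. Give $\mathbb X$ the masses $(1/2,1/2)$, and let $(m_0,m_1)=(1-\eta,\eta)$. Then*
$$\begin{aligned}
UGW_{KL}(\mathbb X,\mathbb S)&\le2\lambda\big(1-\tfrac14e^{-T(1-\epsilon^2)}\big),\\
UGW_{KL}(\mathbb S,\mathbb Y)&\le2\lambda Te^{-4T(1-\epsilon)},\\
UGW_{KL}(\mathbb X,\mathbb Y)&\ge2\lambda\big(1-e^{2-T(1-\epsilon^2/2)}\big).
\end{aligned}$$

**Proposition 4.2.** *Let $0<\eta\le1/4$. Take $U=\lambda/\eta$, $V=8\lambda\eta$ and $N\ge4/\eta$. Give $\mathbb X$ the masses $(\eta,1)$, and let $(m_0,m_1)=(1,\eta)$. Then*
$$UGW_{TV}(\mathbb X,\mathbb S)\le\lambda(2+\eta),\qquad UGW_{TV}(\mathbb S,\mathbb Y)\le8\lambda\eta^3,\qquad UGW_{TV}(\mathbb X,\mathbb Y)\ge\lambda(2+3\eta).$$

Both are proved in Appendix G. For instance, $\eta=0.01$ violates the triangle inequality for $UGW_{TV}^{1/2}$, since $\sqrt{2.03}>\sqrt{2.01}+\sqrt{8\cdot10^{-6}}$.

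**Remark 4.3.** Besides KL and TV with power costs, [2] considers KL with the cost $-\log\cos^2(\min(|d_X-d_Y|,\pi/2))$. In this setting no positive power of UGW is a metric.

Indeed, let $\mathbb Z_t$ consist of two points of mass $\eta/2$ at distance $t$ from each other, and a point of mass $1-\eta$ at distance $\pi$ from both. For $t=0$, the two light points are merged. The natural couplings for $(\mathbb Z_0,\mathbb Z_{\pi/4})$ and $(\mathbb Z_{\pi/4},\mathbb Z_{\pi/2})$ cost at most $\eta^2\log2$. A plan of finite cost for $(\mathbb Z_0,\mathbb Z_{\pi/2})$ must miss one of the light points of $\mathbb Z_{\pi/2}$, so it costs at least $\lambda\eta/2$. Now let $\eta\to0$.

## 5 Summary

The table lists the exact range of $r$ for which the $r$-th root is a metric.

| Penalty | All plans (UGW) | Sub-couplings (PGW) |
|---|---|---|
| Total variation | $r\ge\max(p,3)$ | $r\ge p$ (sufficiency due to [3]) |
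| Kullback-Leibler | $r\ge\max(p,4)$ | $r\ge\max(p,2)$ |
| Squared Hellinger | none | $r\ge\max(p,2)$ |

For sub-couplings, Theorem 3.3 settles the question for every entropy function. For unrestricted plans, other superlinear entropies such as $\chi^2$ are not decided here. All results concern exact optimal values, without entropic regularization.

## References

[1] F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 11:417–487, 2011.

[2] T. Séjourné, F.-X. Vialard, G. Peyré. The unbalanced Gromov Wasserstein distance: Conic formulation and relaxation. *NeurIPS*, 34:8766–8779, 2021.

[3] Y. Bai, R. Diaz Martin, A. Kothapalli, H. Du, X. Liu, S. Kolouri. Partial Gromov-Wasserstein metric. arXiv:2402.03664.

[4] M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger-Kantorovich distance between positive measures. *Invent. Math.*, 211:969–1117, 2018.

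[5] L. Chizat, G. Peyré, B. Schmitzer, F.-X. Vialard. Unbalanced optimal transport: Dynamic and Kantorovich formulations. *J. Funct. Anal.*, 274:3090–3123, 2018.

[6] B. Piccoli, F. Rossi. Generalized Wasserstein distance and its application to transport equations with source. *Arch. Ration. Mech. Anal.*, 211:335–358, 2014.

[7] N. De Ponti. Metric properties of homogeneous and spatially inhomogeneous F-divergences. arXiv:1902.06305.

[8] N. De Ponti, A. Mondino. Entropy-transport distances between unbalanced metric measure spaces. *Probab. Theory Related Fields*, 184:159–208, 2022.

[9] M. C. Antony Oliver, E. Hartman, T. Needham. Conic formulations of transport metrics for unbalanced measure networks and hypernetworks. arXiv:2508.10888.

[10] L. Chapel, M. Z. Alaya, G. Gasso. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS*, 33:2903–2913, 2020.

[11] J. Chhoa, M. Ivanitskiy, F. Jiang, S. Li, D. McBride, T. Needham, K. O'Hare. Metric properties of partial and robust Gromov-Wasserstein distances. arXiv:2411.02198.

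[12] Y. Bai, S. Wang, H. Tran, H. Du, J. Wang, S. Kolouri. Fused partial Gromov-Wasserstein for structured objects. arXiv:2502.09934.

[13] T. Yachimura, X. Zou. Entropic partial optimal transport and partial Gromov-Wasserstein distance between Gaussian mixtures. arXiv:2608.09265.

[14] A. Thual, Q. H. Tran, T. Zemskova, N. Courty, R. Flamary, S. Dehaene, B. Thirion. Aligning individual brains with fused unbalanced Gromov Wasserstein. *NeurIPS*, 35:21792–21804, 2022.

[15] P. Kafka, F. Österreicher, I. Vincze. On powers of f-divergences defining a distance. *Studia Sci. Math. Hungar.*, 26:415–422, 1991.

## A Notation and Abbreviations

- $\mathbb X=(X,d_X,\mu)$, $\mathbb S=(S,d_S,\sigma)$, $\mathbb Y=(Y,d_Y,\nu)$: three mm-spaces, with $\mathbb S$ in the middle.
- $\Omega=X\times S\times Y$, equipped with a finite reference measure $m$.
- For a function $a$ on $\Omega$ and a pair $(\omega,\omega')\in\Omega^2$, we write $a=a(\omega)$, $a'=a(\omega')$ and $\mathbf a=aa'$.
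- $\iint$: integration over $\Omega^2$ with respect to $m^{\otimes2}$.
- $P(a;f,g)=\iint\big(\hat\phi(\mathbf a,\mathbf f)+\hat\phi(\mathbf a,\mathbf g)\big)$.

## B Auxiliary Results

### B.1 Non-Negativity, Symmetry and Definiteness

**Lemma B.1.** *Let $F$ be $UGW_\phi$ or $PGW_\phi$. Then $F$ is finite, non-negative, symmetric and invariant under isomorphism, and it vanishes exactly on isomorphic pairs. If $F^{1/r}$ satisfies the triangle inequality on finite probability mm-spaces, then $r\ge p$.*

*Proof.* The sub-coupling $\mu\otimes\nu/\max(|\mu|,|\nu|)$ has finite cost. Non-negativity, symmetry, invariance and vanishing on isomorphic pairs are immediate.

Definiteness of UGW is due to [2]; we include an argument. Suppose $C(\gamma^k)\to0$. By data processing, $\phi(|\gamma^k|^2/|\mu|^2)\to0$, so the masses are bounded. A subsequence therefore converges weakly to some $\gamma$. By the Stone-Weierstrass theorem, the tensor squares also converge weakly. Lower semicontinuity gives $C(\gamma)=0$. Thus $\gamma$ has marginals $\mu,\nu$, and $d_X=d_Y$ holds $\gamma^{\otimes2}$-almost everywhere. After normalizing the masses, the GW distance is zero, which implies isomorphism [1, Theorem 5.1].

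For the last claim, let $\mathbb Z_u$ have two points of mass $1/2$ at distance $u^{1/q}$, and let $\mathbb Z_0$ be a point of mass $1$. The natural couplings give
$$F(\mathbb Z_0,\mathbb Z_u)\le u^p/2,\qquad F(\mathbb Z_u,\mathbb Z_{2u})\le u^p/2.$$
A plan $(t_1,t_2)$ between $\mathbb Z_0$ and $\mathbb Z_{2u}$ costs at least
$$2t_1t_2(2u)^p+\tfrac\lambda4\big(\phi(4t_1^2)+\phi(4t_2^2)\big).$$
As $u\to0$, plans of cost at most $(2u)^p$ satisfy $t_i\to1/2$ uniformly. Hence $F(\mathbb Z_0,\mathbb Z_{2u})\ge(\frac12-o(1))(2u)^p$. The triangle inequality forces $2^{p/r}\le2$. ∎

### B.2 Gluing Plans with Different Middle Marginals

The following lift is in the spirit of the gluing of semi-couplings in [5, 9].

**Lemma B.2.** *Let $\gamma\in\mathcal M_+(X\times S)$ and $\tilde\gamma\in\mathcal M_+(S\times Y)$. There are a finite measure $m$ on $\Omega$ and non-negative $a,b,f,g,h\in L^1(m)$ with the following properties.*

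1. *The measures $am$, $bm$, $fm$, $gm$, $hm$ project to $\gamma$, $\tilde\gamma$, $\mu$, $\sigma$, $\nu$, respectively.*
2. *$\operatorname{dis}(\gamma)+\lambda P(a;f,g)\le C(\gamma)$ and $\operatorname{dis}(\tilde\gamma)+\lambda P(b;g,h)\le C(\tilde\gamma)$.*
3. *If both plans are sub-couplings, then $a\le\min(f,g)$ and $b\le\min(g,h)$.*

*Proof.* Disintegrate both plans over $S$. This gives probability measures $\gamma_s$ on $X$ and $\tilde\gamma_s$ on $Y$, which we define measurably for every $s$. Let $K_S(s,\cdot)=\gamma_s\otimes\delta_s\otimes\tilde\gamma_s$, and set
$$\tau_a=\gamma_2K_S,\qquad\tau_b=\tilde\gamma_1K_S,\qquad\tau_g=\sigma K_S.$$
Next, disintegrate $\tau_a=\gamma_1K_X$ over $X$. Choose $K_X(x,\cdot)$ to be a probability measure on the fiber over $x$ for every $x$; on the exceptional null set, use $\delta_{(x,s_0,y_0)}$ with fixed $s_0,y_0$. Disintegrate $\tau_b=\tilde\gamma_2K_Y$ over $Y$ in the same way. Put $\tau_f=\mu K_X$ and $\tau_h=\nu K_Y$.

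Let $m$ be the sum of these five measures, and let $a,b,f,g,h$ be their densities. Properties 1 and 3 hold by construction. Property 2 is data processing for the kernels $K_X^{\otimes2}$, $K_S^{\otimes2}$ and $K_Y^{\otimes2}$. ∎

For $r\ge p$, define on $\Omega^2$
$$u=|d_X^q-d_S^q|^{p/r},\qquad v=|d_S^q-d_Y^q|^{p/r}.$$
Then $\operatorname{dis}(\gamma)=\iint\mathbf au^r$ and $\operatorname{dis}(\tilde\gamma)=\iint\mathbf bv^r$. Since $p/r\le1$, we also have $|d_X^q-d_Y^q|^p\le(u+v)^r$.

For a non-negative $c\in L^1(m)$, let $\gamma^c$ be the projection of $cm$ to $X\times Y$. By data processing,
$$C(\gamma^c)\le\iint\mathbf c\,(u+v)^r+\lambda P(c;f,h).\tag{2}$$

### B.3 Triangle Inequality – Strategy: Compose by a Power Mean

Fix $n\in\{2,3\}$ and $\alpha,\beta>0$ with $\alpha+\beta=1$. Where $a+b>0$, define
$$\xi=\frac{b}{(\alpha b^{2/n}+\beta a^{2/n})^{n/2}},\qquad\zeta=\frac{a}{(\alpha b^{2/n}+\beta a^{2/n})^{n/2}}.$$
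Elsewhere put $\xi=\zeta=1$. Set
$$c=\xi a=\zeta b.\tag{3}$$
This is the weighted power mean of $a$ and $b$ of order $-2/n$, so $\min(a,b)\le c\le\max(a,b)$. By the definition and the AM-GM inequality,
$$\alpha\xi^{2/n}+\beta\zeta^{2/n}=1,\qquad\alpha(\xi\xi')^{1/n}+\beta(\zeta\zeta')^{1/n}\le1.\tag{4}$$

**Lemma B.3.** *Suppose that, for all $\alpha\in(0,1)$ and all non-negative integrable $a,b,f,g,h$, the density (3) satisfies*
$$P(c;f,h)\le\alpha^{-n}P(a;f,g)+\beta^{-n}P(b;g,h).\tag{5}$$
*Then $UGW_\phi^{1/r}$ is a metric for every $r\ge\max(p,n+1)$.*

*Proof.* Lift two plans $\gamma,\tilde\gamma$ of finite cost by Lemma B.2. At a pair where $\mathbf c>0$, put
$$\theta_1=\alpha(\xi\xi')^{1/(r-1)},\qquad\theta_2=\beta(\zeta\zeta')^{1/(r-1)}.$$
Since $r-1\ge n$, Jensen's inequality and (4) give $\theta_1+\theta_2\le1$. By Hölder's inequality,
$$(u+v)^r\le(\theta_1+\theta_2)^{r-1}\big(\theta_1^{1-r}u^r+\theta_2^{1-r}v^r\big).$$
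Multiplying by $\mathbf c=\xi\xi'\mathbf a=\zeta\zeta'\mathbf b$ yields
$$\mathbf c\,(u+v)^r\le\alpha^{1-r}\mathbf au^r+\beta^{1-r}\mathbf bv^r.$$
This also holds where $\mathbf c=0$. Combining it with (2), (5) and Lemma B.2, we obtain
$$UGW_\phi(\mathbb X,\mathbb Y)\le\alpha^{1-r}C(\gamma)+\beta^{1-r}C(\tilde\gamma).$$
The infimum of the right side over $\alpha$ is $\big(C(\gamma)^{1/r}+C(\tilde\gamma)^{1/r}\big)^r$. Taking the infimum over both plans gives the triangle inequality. Lemma B.1 gives the other axioms. ∎

## C Proof of Theorem 3.1: The Kullback-Leibler Penalty

Take $n=3$ and set
$$A=\alpha^{-3}-1,\qquad B=\beta^{-3}-1,\qquad\delta=1-\xi\xi',\qquad\varepsilon=1-\zeta\zeta'.$$
Since $A=(1+\beta/\alpha)^3-1$, we have $A\ge3\beta/\alpha$. Likewise $B\ge3\alpha/\beta$, so $AB\ge9$.

### C.1 A Copositive Kernel

Define the bounded functions
$$K=-2\delta\varepsilon-\frac{\delta^2}A-\frac{\varepsilon^2}B\quad\text{on }\Omega^2,\qquad\psi=\operatorname{sgn}(1-\xi)\sqrt{\tfrac89(1-\xi^2)(\zeta^2-1)}\quad\text{on }\Omega.$$
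By (4), $1-\xi$ and $\zeta-1$ have the same sign, so $\psi$ is well defined.

**Lemma C.1.** *$K\ge\psi\psi'$ everywhere. Consequently, $\iint K\mathbf g\ge(\int\psi g\,dm)^2\ge0$ for every non-negative $g\in L^1(m)$.*

*Proof.* Exchanging $(\alpha,\xi)$ with $(\beta,\zeta)$ preserves $K$ and $\psi\psi'$. We call this the symmetry.

We first record some consequences of (4). By convexity of $t^{3/2}$, we have $\alpha\xi+\beta\zeta\ge1$, that is,
$$\beta(\zeta-1)\ge\alpha(1-\xi).\tag{6}$$
Next, $\delta$ and $\varepsilon$ cannot both be negative. Finally, $\zeta\zeta'\le\beta^{-3}(1-\alpha z^{1/3})^3$ with $z=\xi\xi'$. The right side is convex in $z\in[0,1]$, and takes the values $B+1$ at $0$ and $1$ at $1$. Bounding it by its chord, and using the symmetry, gives
$$\delta\ge0\ \Longrightarrow\ \delta+\varepsilon/B\ge0,\qquad\varepsilon\ge0\ \Longrightarrow\ \varepsilon+\delta/A\ge0.\tag{7}$$

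*Case 1: $\xi,\xi'\le1$, or $\xi,\xi'\ge1$.* By the symmetry, assume $\xi,\xi'\le1$. Then $\zeta,\zeta'\ge1$ and $\delta\ge0\ge\varepsilon$. By (7), $|\varepsilon|\le B\delta$. By (6),
$$\delta\le(1-\xi)+(1-\xi')\le\tfrac\beta\alpha\big((\zeta-1)+(\zeta'-1)\big)\le\tfrac\beta\alpha|\varepsilon|\le A|\varepsilon|.$$
Expanding $(B\delta-|\varepsilon|)(A|\varepsilon|-\delta)\ge0$ gives
$$\frac{\delta^2}A+\frac{\varepsilon^2}B\le\Big(1+\frac1{AB}\Big)\delta|\varepsilon|\le\frac{10}9\,\delta|\varepsilon|.$$
Hence $K\ge\frac89\delta|\varepsilon|$. Now apply the inequality $(1-st)^2\ge(1-s^2)(1-t^2)$ to $(\xi,\xi')$ and to $(\zeta,\zeta')$. It shows that $\frac89\delta|\varepsilon|\ge\psi\psi'$.

*Case 2: $\xi<1<\xi'$, after exchanging $\omega$ and $\omega'$ if necessary.* Put $x=1-\xi$ and $y=1-\zeta'$, both in $(0,1]$. Then
$$\delta\le x,\qquad\varepsilon=y-(1-y)(\zeta-1).$$
By (6), $\zeta-1\ge(\alpha/\beta)x\ge x/A$. Therefore
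$$\varepsilon+\delta/A\le y-(1-y)x/A+x/A=y(1+x/A).$$
If $\delta\ge0$, it follows that
$$\delta(\varepsilon+\delta/A)\le xy(1+x/A).$$
If $\delta<0$, then $\varepsilon\ge0$, and the left side is non-positive by (7), so the bound still holds. By the symmetry, combined with the exchange of $\omega$ and $\omega'$, we also have $\varepsilon(\delta+\varepsilon/B)\le xy(1+y/B)$. Adding the two bounds,
$$-K\le xy\Big(2+\frac xA+\frac yB\Big)\le2\,x\Big(1+\frac x{2A}\Big)\,y\Big(1+\frac y{2B}\Big).\tag{8}$$

It remains to bound $|\psi|$ and $|\psi'|$ from below. Let $\rho=\alpha/\beta$. By (4), we can write $\xi^{2/3}=1-t$ and $\zeta^{2/3}=1+\rho t$ with $t\in(0,1]$. Bernoulli's inequality gives $x\le3t/2$. Since $1/A\le\rho/3$, we get $x/(2A)\le\rho t/4$.

We also have $(1+\xi)t\ge3x/4$. For $t\ge3/4$ this holds because $x\le1$. For $t<3/4$ it holds because $\xi\ge1/8$ and $t\ge2x/3$. Thus
$$\psi^2=\tfrac89\,x(1+\xi)\,\rho t\,(3+3\rho t+\rho^2t^2)\ge2\rho x^2(1+\rho t+\rho^2t^2/3)\ge2\rho x^2\Big(1+\frac x{2A}\Big)^2.$$
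By the symmetry, $\psi'^2\ge2\rho^{-1}y^2(1+y/(2B))^2$. So the right side of (8) is at most $|\psi\psi'|=-\psi\psi'$. ∎

### C.2 The Triangle Inequality for $r\ge\max(p,4)$

We verify (5) with $n=3$. Write $\kappa(s,t)=s\log(s/t)-s+t\ge0$ for the perspective of the KL entropy.

We may assume that the right side of (5) is finite. Then, almost everywhere, $\mathbf a>0$ implies $\mathbf f,\mathbf g>0$, and $\mathbf b>0$ implies $\mathbf g,\mathbf h>0$. Put
$$w=(A+1)\mathbf a-\mathbf c=(A+\delta)\mathbf a,\qquad\tilde w=(B+1)\mathbf b-\mathbf c=(B+\varepsilon)\mathbf b.$$
Both are non-negative by (4). The following identity holds almost everywhere:
$$\begin{aligned}
&(A+1)\big[\kappa(\mathbf a,\mathbf f)+\kappa(\mathbf a,\mathbf g)\big]+(B+1)\big[\kappa(\mathbf b,\mathbf g)+\kappa(\mathbf b,\mathbf h)\big]-\kappa(\mathbf c,\mathbf f)-\kappa(\mathbf c,\mathbf h)\\
&\quad=\kappa(w,A\mathbf f)+\kappa\Big(w,\tfrac{(A+\delta)^2}A\mathbf g\Big)+\kappa(\tilde w,B\mathbf h)+\kappa\Big(\tilde w,\tfrac{(B+\varepsilon)^2}B\mathbf g\Big)\\
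&\qquad+2\kappa\big(\mathbf c,(1-\delta)(1-\varepsilon)\mathbf g\big)+K\mathbf g.
\end{aligned}$$
Indeed, on each side the logarithmic terms add up to
$$w\log\frac{\mathbf a^2}{\mathbf f\mathbf g}+\tilde w\log\frac{\mathbf b^2}{\mathbf g\mathbf h}+2\mathbf c\log\frac{\mathbf a\mathbf b}{\mathbf c\mathbf g},$$
where a term with zero prefactor is zero. On each side the remaining terms add up to
$$A\mathbf f+(A+B+2)\mathbf g+B\mathbf h-2(w+\tilde w+\mathbf c).$$

Drop the non-negative $\kappa$ terms on the right of the identity, and integrate. Lemma C.1 gives (5). By Lemma B.3, $UGW_{KL}^{1/r}$ is a metric for $r\ge\max(p,4)$.

### C.3 Sharpness

Lemma B.1 excludes $r<p$. Suppose $r<4$, and choose $\epsilon\in(0,1)$ with $r(1+\epsilon)<4$. Use the spaces of Proposition 4.1, and put $z=\frac14e^{-T(1-\epsilon^2)}$. As $T\to\infty$, we have $e^{2-T(1-\epsilon^2/2)}=o(z)$, so
$$UGW_{KL}(\mathbb X,\mathbb Y)^{1/r}-UGW_{KL}(\mathbb X,\mathbb S)^{1/r}\ge(2\lambda)^{1/r}\big(\tfrac1r-o(1)\big)z.$$
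On the other hand, $4(1-\epsilon)/r>1-\epsilon^2$, so $UGW_{KL}(\mathbb S,\mathbb Y)^{1/r}=o(z)$. The triangle inequality fails for large $T$. ∎

## D Proof of Theorem 3.2: The Total Variation Penalty

### D.1 The Triangle Inequality for $r\ge\max(p,3)$

We verify (5) with $n=2$, where $c=ab/(\alpha b+\beta a)$. By symmetry, assume $\beta\le\alpha$. Write $\|\cdot\|$ for the norm of $L^1(m^{\otimes2})$. It suffices to prove
$$\|\mathbf c-\mathbf a\|+\|\mathbf c-\mathbf b\|\le(1+2\beta)\|\mathbf a-\mathbf b\|.\tag{9}$$
Indeed, (9) implies
$$P(c;f,h)\le\|\mathbf a-\mathbf f\|+\|\mathbf b-\mathbf h\|+(1+2\beta)\big(\|\mathbf a-\mathbf g\|+\|\mathbf b-\mathbf g\|\big),$$
and $1+2\beta\le\alpha^{-2}\le\beta^{-2}$.

By (4), $\mathbf c\le\max(\mathbf a,\mathbf b)$. Hence
$$|\mathbf c-\mathbf a|+|\mathbf c-\mathbf b|=|\mathbf a-\mathbf b|+2e,\qquad e=(\min(\mathbf a,\mathbf b)-\mathbf c)_+.$$
Let $\chi=\operatorname{sgn}(a-b)\sqrt{|a^2-b^2|}$, which is integrable. We claim that
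$$e\le\beta\big(|\mathbf a-\mathbf b|-\chi\chi'\big).\tag{10}$$
Since $\iint\chi\chi'\ge0$, this implies (9). To prove the claim we use the identity
$$(\mathbf a-\mathbf b)^2-(a^2-b^2)(a'^2-b'^2)=(ab'-a'b)^2.\tag{11}$$

*Case 1: $(a-b)(a'-b')\ge0$.* Then $\mathbf c\ge\min(a,b)\min(a',b')=\min(\mathbf a,\mathbf b)$, so $e=0$. The right side of (10) is non-negative by (11).

*Case 2: $a>b$ and $a'<b'$, after exchanging $\omega$ and $\omega'$ if necessary.* By (11),
$$|\mathbf a-\mathbf b|-\chi\chi'=|\mathbf a-\mathbf b|+|\chi\chi'|\ge ab'-a'b\ge(a-b)b'.$$
If $b=0$, then $e=0$. Otherwise put $z=\beta(a-b)/b$. Then $c=a/(1+z)$ and $c'\ge a'$, so $\mathbf c\ge\min(\mathbf a,\mathbf b)/(1+z)$. It follows that
$$e\le z\min(\mathbf a,\mathbf b)\le z\mathbf b=\beta(a-b)b'.$$

This proves (10). By Lemma B.3, $UGW_{TV}^{1/r}$ is a metric for $r\ge\max(p,3)$.

### D.2 Sharpness

Lemma B.1 excludes $r<p$. By Proposition 4.2, the triangle inequality requires
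$$(2+3\eta)^{1/r}-(2+\eta)^{1/r}\le(8\eta^3)^{1/r}.$$
As $\eta\to0$, the left side is asymptotic to a positive multiple of $\eta$. Hence $r\ge3$. ∎

## E Proof of Theorem 3.3 and Corollary 3.4: Sub-Couplings

### E.1 Necessity

Lemma B.1 gives $r\ge p$. Consider one-point spaces with squared masses $M\ge M'$. Since $\phi$ decreases on $[0,1]$, the largest sub-coupling is optimal, and $PGW_\phi=\lambda M\phi(M'/M)$. The triangle inequality for squared masses $1$, $s$ and $st$ is exactly (1).

### E.2 Sufficiency

Iterating (1) with $s=2^{-k}$ and $t=1/2$ shows that $\phi(2^{-k})$ is bounded. Thus $\phi(0)<\infty$, and (1) extends to $[0,1]^2$ by continuity.

For $0\le y\le x$, put $\varrho(x,y)=(\lambda\hat\phi(y,x))^{1/r}$. Condition (1) says that
$$\varrho(x,z)\le\varrho(x,y)+\varrho(y,z)\qquad(0\le z\le y\le x).$$

Lift two sub-couplings $\gamma,\tilde\gamma$ by Lemma B.2. Take the classical composition $c=ab/g$, with $c=0$ where $g=0$. Then $c\le\min(a,b)\le\min(f,h)$, so $\gamma^c$ is a sub-coupling.

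Where $\mathbf a>0$, we have $\mathbf c/\mathbf a=\mathbf b/\mathbf g$ and $\mathbf a\le\mathbf g$. Hence $\varrho(\mathbf a,\mathbf c)\le\varrho(\mathbf g,\mathbf b)$, and this is trivial where $\mathbf a=0$. In the same way, $\varrho(\mathbf b,\mathbf c)\le\varrho(\mathbf g,\mathbf a)$. Therefore, componentwise,
$$\begin{pmatrix}\mathbf c^{1/r}(u+v)\\ \varrho(\mathbf f,\mathbf c)\\ \varrho(\mathbf h,\mathbf c)\end{pmatrix}\le\begin{pmatrix}\mathbf a^{1/r}u\\ \varrho(\mathbf f,\mathbf a)\\ \varrho(\mathbf g,\mathbf a)\end{pmatrix}+\begin{pmatrix}\mathbf b^{1/r}v\\ \varrho(\mathbf g,\mathbf b)\\ \varrho(\mathbf h,\mathbf b)\end{pmatrix}.$$
Apply Minkowski's inequality in $L^r(\Omega^2\times\{1,2,3\})$. With (2) and Lemma B.2, it gives
$$C(\gamma^c)^{1/r}\le C(\gamma)^{1/r}+C(\tilde\gamma)^{1/r}.$$
Taking infima and using Lemma B.1 completes the proof of Theorem 3.3. ∎

### E.3 The Examples

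For TV, the identity $1-st=(1-s)+s(1-t)$ gives (1) for all $r\ge1$.

The other three entropies are asymptotic to a positive multiple of $(1-t)^2$ near $1$. Letting $s=t\to1$ in (1) gives $4^{1/r}\le2$, so $r\ge2$ is necessary.

Conversely, it suffices to prove (1) for $r=2$, since larger $r$ follows by subadditivity of $x^{2/r}$. We use a monotonicity argument known from the study of powers of $f$-divergences ([15]; see [7, Lemma 3]). Write $\sqrt{\phi(t)}=k(t)(1-\sqrt t)$ on $(0,1)$. If $k$ is non-decreasing, then for $s,t\in(0,1)$,
$$\sqrt{\phi(st)}=k(st)\big[(1-\sqrt s)+\sqrt s(1-\sqrt t)\big]\le\sqrt{\phi(s)}+\sqrt{s\phi(t)}.$$
The cases $s=1$ and $t=1$ are trivial. For the Hellinger entropy, $k=1$. For $\chi^2$, $k(t)=1+\sqrt t$. For KL, Taylor's formula for $z\mapsto\phi(z^2)$ at $z=1$ gives
$$k(z^2)^2=4\int_0^1(1-\tau)\big(1+\log(1-\tau+\tau z)\big)\,d\tau,$$
which increases with $z$. ∎

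## F Proof of Proposition 3.6: Penalties with No Metric Root

Let $\Phi(t)=\phi(t)+t\phi'_\infty$ and $\Phi_*=\inf_{t>0}\Phi(t)$. By assumption, $\phi'_\infty<\infty$ and $\Phi_*<\Phi(0)$.

Let $\mathbb X$ have two points of mass $1/2$ at distance $1$. Let $\mathbb S_\eta$ be $\mathbb X$ with its measure multiplied by $\eta$, and let $\mathbb Y_\eta$ be a point of mass $\eta$. We let $\eta\to0$. The natural coupling gives $UGW_\phi(\mathbb S_\eta,\mathbb Y_\eta)\le\eta^2/2\to0$.

The uniform diagonal plan of mass $\sqrt t$ between $\mathbb X$ and $\mathbb S_\eta$ costs $\lambda\phi(t)+\lambda\hat\phi(t,\eta^2)$, which tends to $\lambda\Phi(t)$. Hence $\limsup UGW_\phi(\mathbb X,\mathbb S_\eta)\le\lambda\Phi_*$.

A plan $(t_1,t_2)$ between $\mathbb X$ and $\mathbb Y_\eta$ costs
$$2t_1t_2+\frac\lambda4\sum_{i,j}\phi(4t_it_j)+\lambda\hat\phi\big((t_1+t_2)^2,\eta^2\big).$$
Plans of bounded cost are bounded. By compactness and lower semicontinuity, there is a pair $(t_1,t_2)$ with
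$$\liminf UGW_\phi(\mathbb X,\mathbb Y_\eta)\ge2t_1t_2+\frac\lambda4\sum_{i,j}\Phi(4t_it_j).$$
The right side exceeds $\lambda\Phi_*$: either $t_1t_2>0$, or the sum contains $\Phi(0)$. So every positive power violates the triangle inequality for small $\eta$.

For the Hellinger entropy, $\Phi(1/4)=1/2<1=\phi(0)$. For reverse KL, $\phi'_\infty=1$ and $\phi(0)=\infty$. ∎

## G Proof of Propositions 4.1 and 4.2

### G.1 Distortion Estimates

We use three facts about the spaces of Section 4.

1. The plan on $X\times S$ that spreads mass $t_i$ uniformly over $\{x_i\}\times(\text{block }i)$ has distortion at most $Ut_0^2$.
2. Collapsing block $1$ of $\mathbb Y$ gives a coupling of $\sigma$ and $\nu$ with distortion at most $Vm_1^2$. This proves the bound for $(\mathbb S,\mathbb Y)$ in both propositions.
3. For a plan $\gamma$ on $X\times Y$, let $o_i$ be the $\gamma_2^{\otimes2}$-mass of the ordered pairs of distinct points of block $i$. Then $\operatorname{dis}(\gamma)\ge Uo_0+Vo_1$. This holds because $d_X^q\in\{0,R^q\}$ and $R^q\ge2\max(U,V)^{1/p}$.

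### G.2 Proof of Proposition 4.1

We first optimize the total mass, using the tensor identity for KL as in [2]. Write $H$ for the relative entropy of probability measures. For probability mm-spaces, a probability plan $\pi$ and $M\ge0$,
$$C(\sqrt M\,\pi)=2\lambda\big[1+M(E(\pi)+\log M-1)\big],\qquad E(\pi)=\frac{\operatorname{dis}(\pi)}{2\lambda}+H(\pi_1|\mu)+H(\pi_2|\nu).$$
The best choice is $M=e^{-E(\pi)}$. Hence
$$UGW_{KL}=2\lambda\big(1-e^{-\inf_\pi E(\pi)}\big).\tag{12}$$

For $(\mathbb X,\mathbb S)$, use fact 1 with $(t_0,t_1)=(1-\epsilon,\epsilon)$. The two entropies are at most $\log2$ and $\log2+\epsilon\log(1/\eta)$. Thus
$$E(\pi)\le T(1-\epsilon)^2+2T\epsilon(1-\epsilon)+\log4=T(1-\epsilon^2)+\log4.$$

For $(\mathbb X,\mathbb Y)$, let $\pi$ be any probability plan. By data processing, every nonempty $Z\subseteq Y$ satisfies
$$H(\pi_2|\nu)\ge\pi_2(Z)\log\frac1{\nu(Z)}-\log2.\tag{13}$$
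If some point has $\pi_2$-mass at least $1/T$, then (13) gives $E(\pi)\ge T^{-1}\log N-\log2\ge T$.

Otherwise, $\sum_y\pi_2(y)^2\le1/T$. Let $t$ be the $\pi_2$-mass of block $1$. Then $o_0+o_1\ge(1-t)^2+t^2-1/T$. Fact 3, together with (13) for block $1$, gives
$$\begin{aligned}
E(\pi)&\ge T\big[(1-t)^2+t^2+2(1-\epsilon)t\big]-1-\log2\\
&=T(1-2\epsilon t+2t^2)-1-\log2.
\end{aligned}$$
In both cases $E(\pi)\ge T(1-\epsilon^2/2)-2$. The two remaining bounds follow from (12). ∎

### G.3 Proof of Proposition 4.2

For $(\mathbb X,\mathbb S)$, use fact 1 with $(t_0,t_1)=(\eta,1)$. The first marginal is $\mu$, and the distortion is at most $\lambda\eta$. The measures $\gamma_2^{\otimes2}$ and $\sigma^{\otimes2}$ agree on pairs from different blocks. On each of the two diagonal blocks they differ by $1-\eta^2$ in total variation. So the cost is at most $\lambda(2+\eta)$.

For $(\mathbb X,\mathbb Y)$, let $\gamma$ be any plan, and let $W$ be the total mass of $\min(\gamma_2^{\otimes2},\nu^{\otimes2})$. Then
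$$D_{TV}(\gamma_1^{\otimes2}\|\mu^{\otimes2})\ge(1+\eta)^2-|\gamma|^2,\qquad D_{TV}(\gamma_2^{\otimes2}\|\nu^{\otimes2})=(1+\eta)^2+|\gamma|^2-2W.$$

We bound $W$ block by block. Pairs within block $0$ contribute at most $o_0+1/N$. Pairs within block $1$ contribute at most $\eta^2$.

For the mixed pairs, mark a point of largest $\gamma_2$-mass in each block. If block $i$ has $\gamma_2$-mass $s$ and its marked point has mass $s_*$, then $o_i\ge s^2-ss_*\ge(s-s_*)^2$. So the unmarked points of block $i$ carry mass at most $\sqrt{o_i}$. The ordered mixed pairs that contain a marked point have $\nu^{\otimes2}$-mass at most $4\eta/N$. Since $(1+4\eta)/N\le\eta/2$, we obtain
$$W\le o_0+2\sqrt{o_0o_1}+\eta^2+\eta/2.$$
By fact 3,
$$\begin{aligned}
\frac{C(\gamma)}\lambda&\ge\frac{o_0}\eta+8\eta o_1+2(1+\eta)^2-2W\\
&\ge2+3\eta+\Big[\Big(\frac1\eta-2\Big)o_0+8\eta o_1-4\sqrt{o_0o_1}\Big].
\end{aligned}$$
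Since $1/\eta-2\ge1/(2\eta)$, the bracket is non-negative by the AM-GM inequality. ∎
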